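# When Alpha Compositing Recovers Real Surfaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a cloud of semi-transparent Gaussians render a textured surface from the wrong depth? The existing frequency theory says no for a single opaque sheet of low spherical-harmonic degree. It does not cover alpha compositing, where occlusion creates arbitrarily high angular frequencies even at degree zero. We prove a recovery theorem for the compositing renderer itself, uniformly over the positions, shapes and opacities of the Gaussians. On rays where the model lies in front of the true surface, or behind it, the energy of the fine image detail is at most $e^\tau$ times the training loss, up to a vanishing remainder. Here $\tau$ is the optical depth. The degree threshold is sharp for diffuse scenes, and $e^\tau$ is optimal up to a factor $O(\tau)$. Low loss therefore certifies depth up to the thickness of the model plus a resolution term. The thickness term is necessary: we construct view-independent layers on the two sides of an empty slab that reproduce a textured plane inside the slab exactly, on every ray and at any texture frequency.

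## 1 Introduction

Gaussians trained by 3D Gaussian Splatting (3DGS) [2] are routinely exported as geometry, although the training objective compares only images. Wang and Miller [1] asked when this is justified. They observed that a depth error $\Delta$ turns a texture of frequency $k$ into an angular signal of frequency $k\Delta$, which spherical harmonics (SH) of degree $L<k\Delta$ cannot fit. Their analysis treats one opaque candidate surface at a time, and they caution that this first-hit abstraction is not a faithful model of 3DGS.

The difference matters. Compositing multiplies patterns at different depths, and such products have no angular bandlimit. Two diffuse layers in front of a surface already produce a moiré pattern with exactly the parallax of that surface (Section 3.2). Li et al. [4] report that trained models do use occlusion to imitate view dependence. It is therefore unclear whether a bound on $L$ protects the real renderer at all.

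We show that it excludes displacement to either side. Call a ray *misplaced* if the Gaussians near it are all at least $\Delta$ in front of the true surface, or all at least $\Delta$ behind it. For a diffuse scene and $L\le(1-\epsilon)k\Delta$, Theorem 1 gives

$$
\text{image energy above frequency }k\text{ on misplaced rays}\ \le\ e^{\tau}\cdot\text{loss}+o(1)
$$

as $k\Delta\to\infty$. The rendered light field has no spectral gap, but it acquires one after multiplication by a complex factor built from the model's opacity images. This factor has modulus between $1$ and $e^{\tau/2}$, and it cannot move the true light field out of the gap.

Our contributions are:

- A recovery theorem for depth-sorted alpha compositing of anisotropic Gaussians, for curved surfaces, arbitrary bounded textures and an arbitrarily short arc of views (Theorem 1).
- A bound on the depth error of thin models in terms of their loss (Corollary 1).
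- An exact counterexample at degree zero when material lies on both sides of the surface (Theorem 2).
- Examples showing that the dependence on $\tau$ and $L$ is essentially optimal (Theorem 3).

**Scope.** Cameras are distant, and the loss is a population loss over a continuum of rays. We do not model colour clamping, early ray termination or the optimizer. The leading constant is explicit, but the constant in the remainder is large, so the theorem is asymptotic in $k\Delta$.

## 2 Related Work

**Shape from light fields.** Baker, Sim and Kanade [5] characterized when an exact light field determines an opaque Lambertian scene. NeRF++ [6] argued informally that limited view dependence resolves the shape–radiance ambiguity. The closest work is [1], from which we take the question, the population loss and the law $\omega=k\Delta$.

**Spectra under occlusion.** Without occlusion, the depth range of a scene confines its light-field spectrum to a wedge [7]. Analyses of compositing [8] and of multilayer displays [9] convolve the spectra of the layers, so their bounds depend on the spatial bandwidth of each layer. We assume no such bandwidth.

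**Attenuated tomography.** Emission with absorption is an attenuated Radon transform. Our complex factor is a layered version of the holomorphic integrating factor of Arbuzov, Bukhgeim and Kazantsev [10], Novikov [11] and Natterer [12]. The identity behind Theorem 2 is modelled on Novikov's inversion formula. Those works take the attenuation as known. For unknown attenuation, Stefanov [13] proved local uniqueness and stability near generic pairs under a non-trapping condition, and gave radial counterexamples. Our estimate is global in the unknown attenuation and needs no smoothness of it.

Zhou [14] has recently studied appearance compensation in volume rendering with reference to attenuated tensor tomography. We could not consult its full text, and we claim no priority for the link between the two subjects.

## 3 Background and Motivation

### 3.1 The Compositing Renderer

Cameras lie on an arc of an orbit. For $\theta$ in an open interval $\Theta$ of length less than $\pi$, put $d_\theta=(\sin\theta,0,\cos\theta)$ and $e_\theta=(\cos\theta,0,-\sin\theta)$. The ray $\ell=(s,y,\theta)$ is the line $se_\theta+(0,y,0)+\mathbb R d_\theta$, with $d_\theta$ pointing away from the camera. Norms are $L^2$ norms for $ds\,dy\,d\theta$. A *slice* is a plane $y=\text{const}$.

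A model has $N$ Gaussians, with centres $\mu_i$, covariances $\Sigma_i$ and peak opacities $o_i$. Flat Gaussians are allowed. Let $f_i$ be the $i$-th Gaussian function, with peak $o_i$, capped at $0.99$ and set to zero beyond three standard deviations. It is supported in the *bounding ball* of centre $\mu_i$ and radius $r_i=3\|\Sigma_i\|^{1/2}$. All bounding balls lie in the unit ball.

The projected opacity is $\alpha_i(\ell)=\max_\ell f_i$. Sorting by $\mu_i\cdot d_\theta$, with ties broken by index, gives the image

$$
I(\ell)=\sum_i c_i(\theta)\,\alpha_i(\ell)\prod_{j\text{ before }i}\bigl(1-\alpha_j(\ell)\bigr).
$$

We treat one colour channel and subtract the constant background from all colours. An SH colour of degree $L$ restricts to a trigonometric polynomial $c_i(\theta)$ of degree at most $L$ [1]. We assume $|c_i|\le b$ on the whole circle.

Two numbers measure overlap. The *optical depth* is

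$$
\tau=\sup_\ell\sum_i-\log\bigl(1-\alpha_i(\ell)\bigr).
$$

The second, $K$, bounds the number of bounding balls that one ray meets. Both refer only to directions in $\Theta$, and $\tau\le5K$.

### 3.2 Why Frequency Counting Fails

Let a ray cross depth $z$ at abscissa $x+zv$, and let the true plane $z=0$ show $\cos kx$. Place a mask of transmittance $\frac12+\frac14\cos k(x-2\Delta v)$ at depth $-2\Delta$. Place the diffuse pattern $\cos 2k(x-\Delta v)$ at depth $-\Delta$.

Their product contains $\frac18\cos kx$, the true texture at the true depth. It also contains unwanted terms. A recovery theorem must show that no further layers can cancel them.

## 4 Setup and the Flattening Principle

### 4.1 Loss, Detail and Misplaced Rays

**Assumption 1 (True scene).** The true surface $S$ is smooth and compact and lies in the unit ball. Its appearance $c^*(p,\theta)$ is measurable in $p$, bounded by $b$, and of degree at most $L_*$ in $\theta$. On an open set $\Omega$ of rays, the first hit $p(\ell)$ is a transversal hit at an interior point of $S$ and depends smoothly on $\ell$.

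Fix a window $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$. The true image and the loss are

$$
I^*(\ell)=c^*(p(\ell),\theta),\qquad \mathcal J=\|\chi(I-I^*)\|^2 .
$$

Fix $0<\epsilon<1$ and a smooth even function $\sigma:\mathbb R\to[0,1]$ that vanishes on $[-1,1]$ and equals $1$ outside $[-1-\epsilon,1+\epsilon]$. The *detail* $F_k$ is obtained from $\chi I^*$ by applying the Fourier multiplier $\sigma(\xi/k)$ in $s$. It can be computed from the training images.

Given $k$ and $\Delta$, set

$$
\omega=k\Delta,\qquad \delta=\omega^{-1/2},\qquad \eta=\epsilon/10 .
$$

**Definition 1 (Misplaced ray).** Gaussian $i$ is *in front* on $\ell$ if $(\mu_i-p(\ell))\cdot d_\theta\le-\Delta-r_i$. It is *behind* if this quantity is at least $\Delta+r_i$. Two rays in $\operatorname{supp}\chi$ are *neighbours* if their angles differ by at most $2\delta$ and their hit points by at most $3\Delta\delta$. A ray is *misplaced* if one of the following holds:

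- On all its neighbours, every Gaussian of nonzero opacity is in front.
- On all its neighbours, every Gaussian of nonzero opacity is behind.

The side may vary across the scene.

**Assumption 2 (Capacity).** We have $k\ge1$, $k^{-1+\epsilon}\le\Delta\le1$, $\log N\le\omega^{1/4}$, and

$$
L_*\le L,\qquad L+L_*\le(1-\epsilon)\omega. \tag{1}
$$

### 4.2 Reduction to Parallel Layers

Over a narrow range of views, any model behaves like a stack of parallel layers. Let $\theta_q=q\delta$ run over the multiples of $\delta$ within $\delta$ of an angle in $\operatorname{supp}\chi$.

**Proposition 1 (Flattening).** Let $\omega$ be large. For each $q$ and each slice there is a stack of layers perpendicular to $d_{\theta_q}$, one per Gaussian, with the following properties.

- Layer $i$ has colour $c_i$. Its depth is $\mu_i\cdot d_{\theta_q}$, rounded down to a multiple of $\Delta\delta/N$.
- Its opacity is at most $\alpha_i$ on every ray with $|\theta-\theta_q|\le4\delta$.
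- The composites $I_q$ of these stacks satisfy
$$
\sum_q\int_{|\theta-\theta_q|\le\delta}|I-I_q|^2\le C(K,\Theta)\,b^2\delta .
$$

The proof is in Appendix A. Localizing further to a piece of surface of size $\Delta\delta$, and taking $\Delta$ as the unit of length, leads to the following planar configuration. Points are $(X,z)$, and the ray $(x,\theta)$ is the line $X=x+z\tan\theta$.

**Definition 2 (Cell).** A cell consists of three objects. Their colours are bounded by $1$, and their degrees satisfy (1).

1. *A window.* This is a real function $\psi(x,\theta)$ supported in $|x|\le C\delta$, $|\theta|\le\delta$, whose derivatives of order $j$ are $O(\delta^{-j})$.
2. *A true curve.* This is a graph $z=Z(X)$ over $|X|\le C\delta$, with $|Z'|\le C$ and $Z(0)=z_*=\pm(1-2\eta)$. Each ray in $\operatorname{supp}\psi$ meets it, and $I^*$ is its colour there.
3. *A finite stack of layers.* Layer $i$ has depth $z_i$, colour $c_i(\theta)$ and Borel opacity $\alpha_i(X)$, and $I$ is the composite. All $z_i$ have the sign opposite to $z_*$. For some $R\le\omega^C$, we have $\eta\le|z_i|\le R$ and $\operatorname{supp}\alpha_i\subset[-R,R]$. Distinct depths differ by at least $\exp(-C\omega^{1/4})$. The optical depth is at most $\tau\le C$ on all rays with $|\theta|\le4\delta$.

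In a cell we work in $L^2(\mathbb R\times\mathbb T)$, with frequencies $\xi\in\mathbb R$ dual to $x$ and $n\in\mathbb Z$ dual to $\theta$. A term is *negligible* if its norm is $O(\omega^{-j})$ for every $j$, with constants depending only on $j$, $\epsilon$ and the constants in Definition 2. We write $f\approx g$ if $f-g$ is negligible.

## 5 The True Surface: Parallax Pins the Spectrum

The true light field obeys the frequency law of [1, 7]. We need it with an error term, for a curved surface and a finite window.

**Lemma 1 (True spectrum).** In a cell, the part of $\psi I^*$ with frequencies outside the region

$$
|n-z_*\xi|\le L_*+\eta(\omega+|\xi|)
$$

is negligible.

In particular, (1) shows that within this region

$$
z_*\xi<0\ \text{ and }\ |\xi|\ge(1-\eta)\omega\quad\Longrightarrow\quad n\le L_*-(1-5\eta)\omega\le-L-5\eta\omega. \tag{2}
$$

So fine detail lies at angular frequencies that a single displaced layer cannot reach.

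## 6 The Misplaced Model: Occlusion Is One-Sided in Frequency

Write $\phi_i=-\log(1-\alpha_i)$ and define

$$
h_i(w)=\frac{\mathrm i}{2\pi}\int\frac{\phi_i(X)}{w-X}\,dX,\qquad
G(x,\theta)=\exp\sum_i h_i(x+z_i\tan\theta+\mathrm i0).
$$

In the upper half-plane, $\operatorname{Re}h_i$ is half the Poisson integral of $\phi_i$. Hence, for $|\theta|\le4\delta$, both $G(\cdot,\theta)$ and its reciprocal extend to bounded holomorphic functions there, and

$$
1\le|G|\le e^{\tau/2}. \tag{3}
$$

For a point $p=(X,z)$, the ray through $p$ at angle $\theta$ has intercept $x_p(\theta)=X-z\tan\theta$. Let $W_p(\theta)$ be the transmittance from the camera to $p$ along this ray. It can oscillate arbitrarily fast, with frequencies of both signs. Multiplying by $G$ removes the negative ones, apart from a slowly varying factor.

Let $H^\infty$ denote the bounded functions on $\mathbb T$ with no negative frequencies.

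**Lemma 2 (Visibility along a pencil).** For almost every point $p$ on a layer or on the line $z=0$, and almost every $|\theta|\le2\delta$,

$$
G(x_p(\theta),\theta)\,W_p(\theta)=a_p(\theta)H_p(\theta).
$$

Here $H_p$ and $1/H_p$ belong to $H^\infty$ and are bounded by $e^\tau$. The factor $a_p$ satisfies $|a_p|=1$ and $|\partial_\theta^ja_p|\le C_j\omega^{3j/4}$.

The lower edge $-L$ of the SH band therefore survives occlusion.

**Lemma 3 (Spectral gap).** In a cell, the part of $G\psi I$ with frequencies in the region

$$
z_*\xi<0,\qquad|\xi|\ge\eta\omega,\qquad n<-L
$$

is negligible.

By (2), true detail lies in this gap. The factor $G$ depends on the model, so we must also show that it cannot move the detail out. This holds because $G$ and $1/G$ shift frequencies in the same direction, in each variable.

**Proposition 2 (Misplaced-model lower bound).** In a cell, for every $j$,

$$
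\bigl\|\mathbf 1_{|\xi|\ge(1-\eta)\omega}\,\psi I^*\bigr\|\le e^{\tau/2}\|\psi(I-I^*)\|+O(\omega^{-j}),
$$

where the indicator acts as a Fourier multiplier.

The lemmas are proved in Appendix B and the proposition in Appendix C.

## 7 Putting It Together: The Recovery Theorem

**Theorem 1 (Recovery under alpha compositing).** Under Assumptions 1 and 2, every model and every measurable set $\mathcal M$ of its misplaced rays satisfy

$$
\|F_k\|_{L^2(\mathcal M)}\ \le\ e^{\tau/2}\sqrt{\mathcal J}\ +\ C\,b\,(k\Delta)^{-1/4}.
$$

The constant $C$ depends only on $\epsilon$, $K$, $S$, $\Theta$, $\chi$ and $\sigma$.

The proof is in Appendix D. If all rays are misplaced, the loss is at least $e^{-\tau}\|F_k\|^2-o(1)$, whereas the true surface has loss zero. So the identifiability window predicted in [1] holds against all such semi-transparent models at once.

Say that a model has *half-thickness* $w$ and *depth error* $D(\ell)$, a measurable function, if

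$$
\bigl|(\mu_i-p(\ell'))\cdot d_{\theta'}-D(\ell)\bigr|+r_i\le w
$$

whenever $\ell'$ is a neighbour of $\ell$ and $\alpha_i(\ell')>0$. Every ray with $|D|\ge w+\Delta$ is then misplaced, which gives the following.

**Corollary 1 (Depth accuracy).** Under Assumptions 1 and 2,

$$
\int_{|D|\ge w+\Delta}|F_k|^2\le\Bigl(e^{\tau/2}\sqrt{\mathcal J}+Cb\,(k\Delta)^{-1/4}\Bigr)^2 .
$$

If $N$ is polynomial in $k$ and $k$ is large, one may take

$$
\Delta=\max\Bigl\{\frac{L+L_*}{(1-\epsilon)k},\ k^{-1+\epsilon}\Bigr\},
$$

provided this is at most $1$.

**Faint or hidden Gaussians.** The composite is the expected colour of the first Gaussian that is switched on, when each is on independently with probability $\alpha_i$. Deleting a family of total compositing weight $\lambda(\ell)$ therefore changes $I$ by at most $2b\lambda$. One may discard floaters, or the far side of an object, before applying Theorem 1. This adds $2b\|\chi\lambda\|$ to $\sqrt{\mathcal J}$.

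**Appearance of unbounded degree.** Suppose $I^*$ is the sum of an image satisfying Assumption 1 and a residual $\varrho$. By the triangle inequality, Theorem 1 holds with the extra term $(1+e^{\tau/2})\|\chi\varrho\|$.

## 8 Stress Tests

We test the hypotheses with explicit scenes, constructed in Appendix E. The true surface is a large disc in the plane $z=0$. For the statements about Gaussians, we fix $\Delta\le1/500$, an arc $\Theta\subset(-\pi/4,\pi/4)$, and a nonzero window within $|s|,|y|<1/10$.

### 8.1 An Exact Ghost Surface

**Theorem 2 (Two-sided failure).** There is an absolute constant $a_0>0$ with the following property. For all $k,\Delta>0$ there is a countable stack of layers parallel to $z=0$ such that:

- the layers lie in $\Delta\le|z|\le130\Delta$;
- their colours are view-independent and bounded by $1/2$;
- the optical depth is at most $16$;
- on every ray that crosses $z=0$ from the front at abscissa $x$, the composite equals $a_0\cos kx$.

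Moreover, for each $\gamma>0$ and all large $k$, this light field is matched within $\gamma$ on the window by $O(k^2)$ Gaussians of degree zero. They have radii $O(1/k)$ and centres in $|z|\ge\Delta$, with $\tau\le17$ and $K$ independent of $k$.

Thus Theorem 1 becomes false if Definition 1 only requires every Gaussian to be far from the surface. Lowering $L$ or raising $k$ does not remove this failure.

### 8.2 Sharpness

**Theorem 3 (Optimality).** In both parts, for all large $k$, there are models with $N=O(k^2)$, with $K$ and $b$ independent of $k$, and with all rays misplaced.

1. For each $\tau_0\ge2$, there are such models of degree zero with $\tau\le\tau_0$ and $\mathcal J\le9\tau_0e^{-\tau_0}\|F_k\|^2$. The target is a diffuse sinusoid whose amplitude depends only on $\tau_0$.
2. For each $\gamma>0$ and a sufficiently short arc about $\theta=0$, there are such models with $L\le(1+O(\epsilon))k\Delta$, $\tau\le1$ and $\mathcal J\le\gamma\|F_k\|^2$. The target is a diffuse sinusoid of amplitude $1$.

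Part 2 is the billboard of [1], transferred to our renderer.

## 9 Conclusion & Discussion

Under alpha compositing, bounded angular capacity and low loss force a model to bracket the true surface wherever that surface has fine detail. They do not force it to contain the surface. Thinness closes the gap, which gives a reason to combine low SH degrees with depth-concentration losses such as that of [3].

Our ghost is a stripe pattern of small contrast. We do not know whether generic two-dimensional textures admit ghosts of bounded optical depth.

## References

1. S. Wang, D. Miller. When 3D Gaussian Splatting recovers real surfaces. arXiv:2608.30054 (2026).
2. B. Kerbl, G. Kopanas, T. Leimkühler, G. Drettakis. 3D Gaussian Splatting for real-time radiance field rendering. ACM Trans. Graph. 42 (2023).
3. B. Huang, Z. Yu, A. Chen, A. Geiger, S. Gao. 2D Gaussian Splatting for geometrically accurate radiance fields. SIGGRAPH (2024).
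4. J. Li, J. Zhang, X. Bai, J. Zheng, X. Yu, L. Gu, G. H. Lee. Revisiting photometric ambiguity for accurate Gaussian-splatting surface reconstruction. arXiv:2605.12494 (2026).
5. S. Baker, T. Sim, T. Kanade. When is the shape of a scene unique given its light-field: a fundamental theorem of 3D vision? IEEE TPAMI 25 (2003).
6. K. Zhang, G. Riegler, N. Snavely, V. Koltun. NeRF++: analyzing and improving neural radiance fields. arXiv:2010.07492 (2020).
7. J.-X. Chai, X. Tong, S.-C. Chan, H.-Y. Shum. Plenoptic sampling. SIGGRAPH (2000).
8. B. Mildenhall et al. Local light field fusion. ACM Trans. Graph. 38 (2019).
9. G. Wetzstein, D. Lanman, W. Heidrich, R. Raskar. Layered 3D. ACM Trans. Graph. 30 (2011).
10. E. V. Arbuzov, A. L. Bukhgeim, S. G. Kazantsev. Two-dimensional tomography problems and the theory of A-analytic functions. Siberian Adv. Math. 8 (1998).
11. R. G. Novikov. An inversion formula for the attenuated X-ray transformation. Ark. Mat. 40 (2002).
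12. F. Natterer. Inversion of the attenuated Radon transform. Inverse Problems 17 (2001).
13. P. Stefanov. The identification problem for the attenuated X-ray transform. arXiv:1105.1489.
14. J. Zhou. Appearance compensation in volume rendering. arXiv:2610.15030 (2026).

# Supplementary Material

## A Proof of the Flattening Proposition

Fix a slice, and let $\rho_i$ be the radius of the disc that bounding ball $i$ cuts from it. Integrating over $s$ the number of discs met by a ray gives $\sum_i\rho_i\le K$.

### A.1 Opacities

Fix $q$ and use the coordinates $X=p\cdot e_{\theta_q}$, $z=p\cdot d_{\theta_q}$. Let $z_i$ be the rounded depth. Order the layers as the Gaussians are ordered at $\theta_q$. This order is compatible with the depths $z_i$.

Define $\tilde\alpha_i(X)$ as the infimum of $\alpha_i$ over the rays through $(X,z_i)$ with $|\theta-\theta_q|\le4\delta$. Then $\tilde\alpha_i\le\alpha_i$ on all such rays.

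For $\lambda>0$, the set $\{f_i\ge\lambda\}$ meets the slice in a compact convex set $A$. The ray through $(X,z_i)$ at angle $\theta$ meets $A$ exactly when $X$ lies in the interval

$$
J(\theta)=\{X'-(z'-z_i)\tan(\theta-\theta_q):(X',z')\in A\}.
$$

On $A$ we have $|z'-z_i|\le\rho_i+1/N$. The endpoints of $J(\theta)$ therefore move by at most $C\delta(\rho_i+1/N)$ as $\theta$ varies. Also $\{\tilde\alpha_i\ge\lambda\}=\bigcap_\theta J(\theta)$. Integrating over $\lambda\in(0,1)$ and summing over $i$ gives, at each angle,

$$
\int\sum_i(\alpha_i-\tilde\alpha_i)\,ds\le C\delta(K+1). \tag{4}
$$

### A.2 Sorting

Let $\mu_{ij}$ be the component of $\mu_i-\mu_j$ parallel to the slice. For $|\theta-\theta_q|\le\delta$, the order of $i$ and $j$ at $\theta$ can differ from their order at $\theta_q$ only if $\mu_{ij}\ne0$ and $\theta$ lies in

$$
E_{ij}=\{\theta\in\Theta:\ |\mu_{ij}\cdot e_\theta|\ge|\mu_{ij}|\cos\delta\}.
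$$

This set has measure at most $4\delta$.

Let $O_{ij}(\theta)$ be the measure of those $s$ whose ray meets both discs. It is a nonincreasing function of $|\mu_{ij}\cdot e_\theta|$. Its average over $E_{ij}$ is therefore at most its average over $\Theta$. Since $\sum_{i,j}O_{ij}\le2K^2$, the rays in the slice affected by a change of order have measure at most $8K^2\delta$.

For a fixed order, the derivative of the composite in any one opacity is at most $2b$ in modulus. On the unaffected rays, therefore,

$$
|I-I_q|^2\le4b^2\min\Bigl\{1,\sum_i(\alpha_i-\tilde\alpha_i)\Bigr\}.
$$

Each angle lies within $\delta$ of at most three of the $\theta_q$. Using (4) and integrating over $\theta$ and $y$ proves the proposition. ∎

## B Proofs of the Spectral Lemmas

We use the standard integration-by-parts bound. Let $A$ be supported in $[-\delta,\delta]$ with $|A^{(j)}|\le C_jM^j$, where $M\ge1$. Let $\Phi$ be real, with $|\Phi'|\ge\Lambda$ and $|\Phi^{(j)}|\le C_j\Lambda$ for $j\ge2$ on that interval. Then for every $j$,

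$$
\Bigl|\int Ae^{\mathrm i\Phi}\,d\theta\Bigr|\le C_j'(M/\Lambda)^j. \tag{5}
$$

### B.1 Proof of Lemma 1

Write $c^*=\sum_{|m|\le L_*}\gamma_m(X)e^{\mathrm im\theta}$, where $|\gamma_m|\le1$. Substitute $x=X-Z(X)\tan\theta$. The Fourier transform of $\psi I^*$ at $(\xi,n)$ becomes

$$
\sum_m\int\gamma_m(X)e^{-\mathrm i\xi X}\int\psi(X-Z\tan\theta,\theta)\,(1-Z'\tan\theta)\,e^{\mathrm i\Phi}\,d\theta\,dX,
$$

with $\Phi=(m-n)\theta+\xi Z\tan\theta$.

Here $\Phi'=m-n+z_*\xi+O(\delta|\xi|)$. Outside the stated region, and for large $\omega$, this gives $|\Phi'|\ge\frac\eta2(\omega+|\xi|)$. Since also $|n|\le|\Phi'|+\omega+2|\xi|$, we may take $\Lambda=c(\omega+|\xi|+|n|)$ and $M=\omega^{1/2}$ in (5).

The Fourier transform is then $O\bigl(\omega(\omega+|\xi|+|n|)^{-j/2}\bigr)$ for every $j$, which is negligible in $L^2$. ∎

### B.2 Proof of Lemma 2

Let $p=(X,z)$. The ray through $p$ with slope $v=\tan\theta$ meets layer $i$ at $X+(z_i-z)v$. For $\operatorname{Im}v>0$, define

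$$
g(v)=\sum_{z_i\ne z}h_i\bigl(X+(z_i-z)v\bigr).
$$

The argument of $h_i$ lies in the upper half-plane for layers behind $p$, and in the lower half-plane for layers in front of $p$. The Plemelj formula says that $h_i(\cdot-\mathrm i0)=h_i(\cdot+\mathrm i0)-\phi_i$ almost everywhere. The jumps thus supply exactly the transmittance, and on the real axis

$$
GW_p=\kappa e^{g}.
$$

The constant $\kappa$ comes from the layers at depth $z$ and satisfies $e^{-\tau/2}\le|\kappa|\le e^{\tau/2}$.

A change of variables in each $h_i$ gives

$$
g(v)=\frac{\mathrm i}{\pi}\int\frac{\rho(t)}{v-t}\,dt,\qquad
\rho(t)=\frac12\sum_{z_i\ne z}\operatorname{sgn}(z_i-z)\,\phi_i\bigl(X+(z_i-z)t\bigr).
$$

Split $g=g_0+g_1$ according to $|t|\le3\delta$ and $|t|>3\delta$.

**The near part.** On $|t|\le3\delta$ we have $|\rho|\le\tau/2$. Hence $|\operatorname{Re}g_0|\le\tau/2$ in the upper half-plane. Now $\tan\theta=\mathrm i(1-\zeta^2)/(1+\zeta^2)$ with $\zeta=e^{\mathrm i\theta}$, and this function of $\zeta$ maps the unit disc into the upper half-plane. So $H_p=\kappa e^{g_0(\tan\theta)}$ has the stated properties.

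**The far part.** For real $|v|\le\tan2\delta$, the function $g_1$ is purely imaginary. For $j\ge1$ it satisfies

$$
|g_1^{(j)}(v)|\le C_j\delta^{1-j}\int_{|t|>\delta}|\rho(t)|\,t^{-2}\,dt .
$$

Let $d_0\ge\exp(-C\omega^{1/4})$ be a lower bound for the nonzero values of $|z_i-z|$. Substituting $Y=(z_i-z)t$ gives

$$
\int_{|t|>\delta}\phi_i\bigl(X+(z_i-z)t\bigr)\frac{dt}{t^2}\le\frac1\delta\int_{|Y|>\delta d_0}\frac{\phi_i(X+Y)}{|Y|}\,dY .
$$

The function $\sum_i\phi_i$ is the optical depth at $\theta=0$. It is at most $\tau$ and is supported in an interval of length $2R$. The sum of the right-hand sides over $i$ is therefore at most

$$
C\tau\delta^{-1}\log\Bigl(2+\frac{R}{\delta d_0}\Bigr)\le C\delta^{-1}\omega^{1/4}.
$$

Thus $|g_1^{(j)}|\le C_j\delta^{-j}\omega^{1/4}\le C_j\omega^{3j/4}$. Take $a_p=e^{g_1(\tan\theta)}$. ∎

### B.3 Proof of Lemma 3

In the term of the composite that belongs to layer $i$, substitute $x=x_p(\theta)$ with $p=(X,z_i)$, and apply Lemma 2. Since $H_p\in H^\infty$,

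$$
c_iH_p=\sum_{m\ge-L}\gamma_me^{\mathrm im\theta},\qquad|\gamma_m|\le e^\tau .
$$

The Fourier transform of $G\psi I$ at $(\xi,n)$ is therefore bounded by

$$
e^\tau\sum_i\int\alpha_i(X)\sum_{m\ge-L}\Bigl|\int\psi(x_p(\theta),\theta)\,a_p(\theta)\,e^{\mathrm i(m-n)\theta+\mathrm i\xi z_i\tan\theta}\,d\theta\Bigr|\,dX .
$$

In the stated region $m-n\ge1$ and $\xi z_i>0$, so the two parts of the phase increase together. Apply (5) with $\Lambda=m-n+\xi z_i$, $M=\omega^{3/4}|z_i|$ and exponent $j+2$. The inner integral is at most

$$
C_j\frac{(\omega R)^2}{(m-n)^2}\Bigl(\frac{\omega^{3/4}}{|\xi|}\Bigr)^j .
$$

We have $\sum_i\int\alpha_i\le2R\tau$ and $\sum_{m\ge-L}(m-n)^{-2}\le2/|n+L|$. The whole expression is thus at most

$$
C_j\,\omega^2R^3\,|n+L|^{-1}\bigl(\omega^{3/4}/|\xi|\bigr)^j .
$$

Since $R\le\omega^C$ and $j$ is arbitrary, its $L^2$ norm over $n<-L$, $|\xi|\ge\eta\omega$ is negligible. ∎

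## C Proof of the Misplaced-Model Lower Bound

Let $P_t$ be the projection onto $\xi<t$, and $Q_t$ the projection onto $n<t$. They commute. Put $u^*=\psi I^*$, $u=\psi I$ and $E=u^*-u$. These functions are real, so their spectral energy is symmetric under $(\xi,n)\mapsto(-\xi,-n)$.

### C.1 How $G$ moves frequencies

Multiplication by $G^{\pm1}$ can only raise $\xi$. So, on functions supported in $|\theta|\le\delta$,

$$
P_tG^{\pm1}=P_tG^{\pm1}P_t. \tag{6}
$$

For the angular variable, multiply each of $G^{\pm1}$ by a smooth cutoff at scale $\delta$, with values in $[0,1]$, equal to $1$ on $|\theta|\le\delta$ and supported in $|\theta|<2\delta$. We keep the same notation. Apply Lemma 2 at $p=(x,0)$. The cutoff times $a_p$ or $\bar a_p$ has derivatives $O(\omega^{3j/4})$. Its Fourier coefficients with $|n|\ge\eta\omega$ therefore have negligible absolute sum, uniformly in $x$.

If the layers are behind ($z_*<0$), then $W_p=1$ and $G=a_pH_p$. Both $H_p$ and $1/H_p$ can only raise $n$. In operator norm, this gives

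$$
Q_tG^{\pm1}\approx Q_tG^{\pm1}Q_{t+\eta\omega}. \tag{7}
$$

If the layers are in front ($z_*>0$), then $W_p=|G|^{-2}$. So $1/\bar G=a_pH_p$, that is, $G=a_p/\bar H_p$. The factor $1/\bar H_p$ can only lower $n$, which gives

$$
(1-Q_t)\,G\,Q_{t-\eta\omega}\approx0. \tag{8}
$$

The inequalities below hold up to negligible terms.

### C.2 Layers in front

Let $P=P_{-(1-\eta)\omega}$. By (6) and (3),

$$
\|Pu^*\|=\|PG^{-1}PGu^*\|\le\|PGu^*\| .
$$

Lemma 1 and (2) give $Pu^*\approx Q_{-L-\eta\omega}Pu^*$. Hence, by (6) and (8),

$$
PGu^*=PGPu^*\approx Q_{-L}PGu^* .
$$

Lemma 3 says that $Q_{-L}PGu\approx0$. Subtracting,

$$
PGu^*\approx Q_{-L}PGE=Q_{-L}PGPE .
$$

Therefore $\|Pu^*\|\le e^{\tau/2}\|PE\|\le e^{\tau/2}\|E\|/\sqrt2$. The left side of Proposition 2 equals $\sqrt2\,\|Pu^*\|$.

### C.3 Layers behind

Let $P=P_{\eta\omega}$ and $t=-L-3\eta\omega$. In the region of Lemma 1, the condition $\xi<\eta\omega$ implies $n\ge-L_*-2\eta\omega\ge t+\eta\omega$. Thus $Q_{t+\eta\omega}Pu^*\approx0$, and (6) and (7) give

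$$
PQ_tGu^*=PQ_tGPu^*\approx0 .
$$

Lemma 3 gives $(1-P)Q_tGu\approx0$. Together these yield

$$
Q_tGu^*\approx(1-P)Q_tGE .
$$

Apply (7) first to $G^{-1}$ and then to $G$, and use (3):

$$
\|Q_{t-\eta\omega}u^*\|\le\|Q_tGu^*\|\le\|Q_tGE\|\le e^{\tau/2}\|Q_{t+\eta\omega}E\|\le e^{\tau/2}\|E\|/\sqrt2 .
$$

The last step uses $t+\eta\omega<0$. By Lemma 1 and (2), the part of $u^*$ with $\xi\ge(1-\eta)\omega$ lies in $n<t-\eta\omega$, up to a negligible term. Its norm is $1/\sqrt2$ times the left side of Proposition 2. ∎

## D Proof of the Recovery Theorem

By scaling the colours we may take $b=1$. We may also assume that $\omega$ is large, since $\|F_k\|\le\|\chi\|$. Assumption 2 gives $1/\Delta\le k\le\omega^{1/\epsilon}$.

### D.1 Partition of the rays

Choose a real $\beta\in C_c^\infty((-1,1))$ with $\sum_{q\in\mathbb Z}\beta(t-q)^2=1$. For $\nu=(q,q',q'')\in\mathbb Z^3$, define on $\Omega$

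$$
\beta_\nu(\ell)=\beta\Bigl(\frac\theta\delta-q\Bigr)\,\beta\Bigl(\frac{p_1(\ell)}{\Delta\delta}-q'\Bigr)\,\beta\Bigl(\frac{p_3(\ell)}{\Delta\delta}-q''\Bigr).
$$

Then $\sum_\nu\beta_\nu^2=1$, and the number of nonzero $\beta_\nu$ is polynomial in $\omega$.

Take $\chi_1\in C_c^\infty(\Omega)$ equal to $1$ on $\operatorname{supp}\chi$. The vector $(\chi_1\beta_\nu)_\nu$ is Lipschitz in $s$ for the Euclidean norm, with constant $C/(\Delta\delta)$. The high-pass filter $\sigma_k$ that defines $F_k$ is the identity minus convolution with a Schwartz kernel of width $1/k$. By Young's inequality, its commutator with this vector has norm at most $C/(k\Delta\delta)=C\delta$.

Let $\mathcal N(y)$ be the set of $\nu$ for which $\beta_\nu\neq0$ on a subset of $\mathcal M$ of positive measure in slice $y$. Write $\|\cdot\|_y$ for the norm in that slice. Then

$$
\|F_k\|_{L^2(\mathcal M)}\le\Bigl(\int\sum_{\nu\in\mathcal N(y)}\|\sigma_k(\beta_\nu\chi I^*)\|_y^2\,dy\Bigr)^{1/2}+C\delta. \tag{9}
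$$

### D.2 Each piece is a cell

Fix $y$ and $\nu\in\mathcal N(y)$. Choose a misplaced ray $\ell_0$ in this slice with $\beta_\nu(\ell_0)\ne0$, and put $\psi=\beta_\nu\chi$. Every ray of the slice in $\operatorname{supp}\psi$ is a neighbour of $\ell_0$.

Take the stack of Proposition 1 for $\theta_q$, and delete the layers that are transparent on all these rays. This leaves $\psi I_q$ unchanged.

Suppose the Gaussians are in front; the other case is symmetric. Each remaining Gaussian meets some ray $\ell$ in $\operatorname{supp}\psi$. For this ray $|(\mu_i-p(\ell))\cdot e_\theta|\le r_i$, so

$$
(\mu_i-p(\ell))\cdot d_{\theta_q}\le-(\Delta+r_i)\cos\delta+r_i\sin\delta\le-\Delta\cos\delta .
$$

Rotate $\theta_q$ to $0$, divide lengths by $\Delta$, and translate $p(\ell_0)$ to $(0,1-2\eta)$. Then $z_i\le-2\eta+C\delta\le-\eta$. The layers lie within distance $C\omega^{1/\epsilon}$ of the origin, and distinct depths differ by at least $\delta/N$. By Proposition 1, the optical depth is at most $\tau$ for $|\theta|\le4\delta$. This verifies item 3 of Definition 2.

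Transversality is uniform on the compact set $\operatorname{supp}\chi$. Near $p(\ell_0)$, the slice of $S$ is therefore a graph $Z$ with uniformly bounded derivatives. These bounds persist under magnification by $1/\Delta\ge1$, which gives item 2.

The hit point solves $X=x+Z(X)\tan\theta$. By the implicit function theorem it has bounded derivatives in $(x,\theta)$, which gives item 1.

### D.3 Summation

In the new coordinates $ds=\Delta\cos\theta\,dx$. A frequency of modulus at least $k$ in $s$ has modulus at least $(1-\eta)\omega$ in $x$. Proposition 2 therefore gives

$$
\|\sigma_k(\beta_\nu\chi I^*)\|_y\le(1+C\delta^2)\,e^{\tau/2}\|\beta_\nu\chi(I_q-I^*)\|_y+O(\omega^{-j}).
$$

Insert this in (9). The last terms remain negligible after summation over polynomially many cells. By Proposition 1, replacing $I_q$ by $I$ costs $C\sqrt\delta=C\omega^{-1/4}$. Finally,

$$
\sum_\nu\|\beta_\nu\chi(I-I^*)\|^2=\mathcal J\le C,
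$$

and the theorem follows. ∎

## E Constructions

A ray meets depth $z$ at abscissa $x+zv$, and the camera is at $z=-\infty$. For $\xi\ne0$, the wave $e^{\mathrm i(\xi x+nv)}$ is a function of $x+(n/\xi)v$. We say that it has *depth* $n/\xi$.

### E.1 From identities to scenes

**Lemma 4 (Realization).** Let $\phi_j\ge0$ be finitely many continuous periodic functions, placed at depths $z_j$. Let $f_\nu$ be real, nonzero, continuous periodic functions, placed at depths $z_\nu'$. Suppose all depths are distinct and $A=\sum_\nu\|f_\nu\|_\infty<\infty$. Put

$$
U=\sum_\nu f_\nu(x+z'_\nu v)\exp\Bigl(-\sum_{z_j<z_\nu'}\phi_j(x+z_jv)\Bigr).
$$

Then $3U/(32A)$ is the composite of a stack with view-independent colours bounded by $1/2$ and optical depth at most $\sum_j\max\phi_j+0.3$.

Suppose also that all depths lie in $[-1/3,1/3]$, and compress all patterns laterally by a factor $\lambda$. For each $\gamma>0$ and all large $\lambda$, there are $O(\lambda^2)$ flat Gaussians of radius $O(1/\lambda)$, centred on the layers, that match the composite within $\gamma$ on the window of Section 8. The bound on the optical depth increases by at most $\gamma$, and $K$ is independent of $\lambda$.

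*Proof.* Use masks of colour $0$ and opacity $1-e^{-\phi_j}$. At depth $z'_\nu$, put a layer of constant opacity $\alpha_\nu=\|f_\nu\|_\infty/(4A)$. These opacities sum to $1/4$. Their total optical depth is therefore below $0.3$, and those in front of layer $\nu$ transmit a constant fraction $t_\nu\ge3/4$. Give layer $\nu$ the colour $3f_\nu/(32A\alpha_\nu t_\nu)$. This proves the first claim.

For the second, keep finitely many layers, chosen so that the discarded opacities have a small sum. Fix a small $\varsigma>0$. On each layer, over $|X|,|y|\le1/2$, place round flat Gaussians of standard deviation $\varsigma/\lambda$ on a square grid of step $\varsigma^2/\lambda$. Give each the colour of the layer at its centre, and the peak opacity

$$
\varsigma^2\phi\Big/\int_{|u|\le3}e^{-|u|^2/2}\,du,
$$

where $\phi$ is the optical depth of the layer at that centre.

A ray meets $O(\varsigma^{-2})$ bounding balls per layer. As $\varsigma\to0$, the individual opacities tend to $0$, their sum is a Riemann sum for $\phi$, and the colours tend to that of the layer. These limits are uniform over the window and in $\lambda$. In any order, these Gaussians therefore composite to the layer up to $o(1)$. For large $\lambda$, different layers are sorted correctly. ∎

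### E.2 Proof of Theorem 2

**The masks.** Put $T=e^{3\mathrm ix}$, and define three waves at depths $z_1=-5$, $z_2=-1$ and $z_3=1$:

$$
\zeta_1=e^{2\mathrm i(x-5v)},\qquad\zeta_2=e^{6\mathrm i(x-v)},\qquad\zeta_3=e^{4\mathrm i(x+v)} .
$$

They satisfy $\zeta_1\zeta_3=\zeta_2$. Set

$$
h_1=\zeta_1,\quad h_2=\sqrt2\,\zeta_2,\quad h_3=\sqrt2\,\zeta_3,\qquad B_j=e^{-h_j-\bar h_j},\qquad W_j=B_1\cdots B_j,
$$

with $W_0=1$. For $j=0,1,2,3$, let

$$
Y_j=T(1+\bar\zeta_1)\exp\Bigl(\sum_{i\le j}h_i-\sum_{i>j}\bar h_i\Bigr).
$$

Then $B_jY_j=Y_{j-1}$. Each $Y_j$ is an absolutely convergent sum of waves with $\xi$ odd and $n$ even. Every such wave has a finite depth different from $z_1,z_2,z_3$.

**The identity.** Let $\Pi_z$ keep the waves with $n>z\xi$. Let $\Pi_{-\infty}$ keep those with $\xi>0$, and $\Pi_{+\infty}$ those with $\xi<0$. With $z_0=-\infty$ and $z_4=+\infty$, define

$$
g_j=(\Pi_{z_j}-\Pi_{z_{j+1}})Y_j .
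$$

This consists of the waves of $Y_j$ with depth in $(z_j,z_{j+1})$, each multiplied by $\operatorname{sgn}\xi$.

Multiplication by $B_j$ preserves $n-z_j\xi$, so it commutes with $\Pi_{z_j}$. Hence $W_j\Pi_{z_j}Y_j=W_{j-1}\Pi_{z_j}Y_{j-1}$, and the following sum telescopes:

$$
\sum_{j=0}^3W_jg_j=\Pi_{-\infty}Y_0-W_3\,\Pi_{+\infty}Y_3 .
$$

All waves of $Y_3$ have $\xi\ge1$, so the last term vanishes. In $Y_0$, only $T$ and $T\bar\zeta_1$ have $\xi>0$, and their coefficients are $1$ and $1-1=0$. Therefore

$$
\sum_{j=0}^3W_j\operatorname{Re}g_j=\cos3x. \tag{10}
$$

**The empty slab.** Only $g_2$ has waves with depth in $(-1,1)$. The waves of $Y_2$ are

$$
T\,\bar\zeta_1^{\,\iota}\,\zeta_1^{m_1}\zeta_2^{m_2}\bar\zeta_3^{\,m_3},\qquad\iota\in\{0,1\},\ m_i\ge0,
$$

with coefficients $(\sqrt2)^{m_2}(-\sqrt2)^{m_3}/(m_1!\,m_2!\,m_3!)$. Their angular frequency is $n=10\iota-M$, where $M=10m_1+6m_2+4m_3$.

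The equation $n=0$ has exactly three solutions $(\iota,m_1,m_2,m_3)$:

$$
(0,0,0,0),\qquad(1,1,0,0),\qquad(1,0,1,1).
$$

All three give the wave $T$, with coefficients $1$, $1$ and $-2$. They cancel. Every other wave has $|n|\ge2$ and $|\xi|\le3-2\iota+M\le11+|n|$. Its depth is therefore at least $2/13$ in modulus.

**Bounded depth.** A wave of $Y_0$ has $\xi=3-m$ and $|n|\le5m$ for some even $m\ge0$, so its depth is at most $20$ in modulus. A wave of $Y_3$ has $\xi\ge1+m$ and $|n|\le10+5m$ for some $m\ge0$, so its depth is at most $10$ in modulus. All waves in (10) thus lie in $2/13\le|z|\le20$.

**The scene.** Take $\phi_j=2|h_j|+h_j+\bar h_j$. Then $\phi_j\geq0$, and $e^{-\phi_j}$ is a constant multiple of $B_j$. Also

$$
\sum_j\max\phi_j=4+8\sqrt2<15.4 .
$$

Group the waves in (10) by depth. Multiply all depths by $13\Delta/2$ and compress laterally by $k/3$. This is a linear change of $(x,v)$, so it preserves the identity. Lemma 4 now gives both claims, with $a_0$ independent of $k$ and $\Delta$. ∎

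### E.3 Proof of Theorem 3

**Part 1.** Let $t=\tau_0-1$. On the unit circle, let $\phi$ be a Fejér mean of $t$ times the indicator of an arc of relative length $1/t$. Then $0\le\phi\le t$, and $\phi$ has mean $1$. Write $\phi=2\operatorname{Re}h$ with $h$ a polynomial in $\zeta$, and put

$$
O=e^h,\qquad E=\overline{O(0)}\,O/\|O\|^2,
$$

using normalized measure on the circle. For a Fejér mean of high enough order,

$$
\|E\|^2=\frac{e}{\operatorname{mean}(e^\phi)}\le3te^{-t}<8.2\,\tau_0e^{-\tau_0}.
$$

The function $\bar O(1-E)$ has mean zero. Write it as $f_-+f_+$, where $f_-$ has only negative powers of $\zeta$ and $f_+$ only positive ones. Then

$$
1-E=f_-/\bar O+e^{-\phi}\,Of_+ .
$$

Here $f_-/\bar O$ has only negative powers and $Of_+$ only positive ones. Both series converge absolutely.

Substitute $\zeta=e^{3\mathrm i(x-2v)}$, multiply by $e^{\mathrm ix}$, and take real parts. The mask $\phi$ is at depth $-2$. The wave $e^{\mathrm ix}\zeta^m$ has depth $-6m/(1+3m)$. This lies in $[-3,-2)$ for $m<0$ and in $(-2,-3/2]$ for $m>0$. So the identity has the form required by Lemma 4, with everything in front of the true plane.

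The composite is a constant multiple $a$ of $\cos x-\operatorname{Re}(e^{\mathrm ix}E)$. For each $v$, the second term has mean square $\|E\|^2/2$ over a period in $x$.

Multiply the depths by $\Delta$ and compress laterally by $2k$. As $k\to\infty$, we have $\|F_k\|^2\to a^2\|\chi\|^2/2$, and the loss of the stack tends to $\|E\|^2$ times this limit. Lemma 4 with small $\gamma$ completes the proof.

**Part 2.** Let the true texture be $\cos k'X$ with $k'=(1+2\epsilon)k$. Then $\|F_k\|^2\to\|\chi\|^2/2$. Put $\Delta'=(1+\epsilon)\Delta$. A single layer at depth $-\Delta'$, with opacity $1/2$ and colour $2\cos k'(X+\Delta'\tan\theta)$, renders this texture exactly.

Take $\Theta$ so short that $\sec^2\theta\le1+\epsilon$ on it. Multiply the colour by a fixed smooth cutoff in $\theta$, supported in $\Theta$ and equal to $1$ on the window. By integration by parts, truncating its Fourier series at degree $(1+\epsilon)^2k'\Delta'$ causes a uniform error $o(1)$. Every trigonometric polynomial of degree $L$ is the restriction of an SH colour of degree $L$ [1].

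The truncated colours are bounded and Lipschitz in $k'X$, uniformly in $k$ and $\theta$. The grid construction in the proof of Lemma 4 therefore applies unchanged. ∎
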